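# Learning Modular Safe Policies in Markov Decision Processes: The Minimax Safety-Aware Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Aboutalebi, Precup and Schuster proposed to make the definition of safety a separate module of a bandit algorithm, accessed through an estimator with bounded differences. They asked whether this design extends to Markov decision processes (MDPs). We show that it does, and we determine its cost. Consider $T$ episodes of an MDP with $S$ states, $A$ actions and horizon $H$. For criteria with an unbiased estimator from $m\ge2$ trajectories whose differences are bounded by $\gamma/m$, the minimax regret is $\tilde\Theta(\gamma\sqrt{mH^3SAT})$, once $H$ is at least logarithmic in $mS$ and $T$ is large. The criterion need not be continuous, monotone or concave, and the observations may lie in an arbitrary space whose size does not enter the bound. More generally, every uniformly estimable criterion can be optimized with sublinear regret. For criteria estimable at rate $n^{-1/2}$, which have regret $\tilde O(\sqrt T)$ in bandits, the worst-case rate in MDPs is $\tilde\Theta(T^{3/4})$, already with one state, two actions and two steps.

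## 1 Introduction

A learning algorithm is usually judged by its expected reward. In a clinical trial this can be the wrong objective, since two treatments with equal means may expose patients to very different risks, and the appropriate measure of risk changes between trials. Aboutalebi et al. [2019] therefore let the practitioner supply a *safety value function* $v$, which scores a distribution. Their algorithm BESA+ uses $v$ only through an estimator that no single observation can move by much. They closed by asking about MDPs.

MDPs are the natural model when a patient is treated in stages. A policy $\pi$ induces a law $P^\pi$ on patient records, and the safety-aware regret of the policies $\pi_1,\dots,\pi_T$ is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\sup_\pi v(P^\pi)-v(P^{\pi_t})\Big).\tag{1}$$

The bandit argument estimates $v$ once per arm, and it does not carry over. A good policy reacts to the whole record so far, so the policies form an infinite-dimensional class. Learning the model does not help either. Bounded differences make $v$ Lipschitz in total variation, and a general distribution cannot be learned in that distance. Finally, $v$ satisfies no Bellman equation and may have many local maxima. It is thus not evident that sublinear regret is possible.

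Our algorithm first optimizes $v$ in the empirical model. The solution only says what to do after observations that have already occurred. The algorithm then constructs a policy for new patients that imitates this solution as far as the estimator can tell.

**Key contributions:** We give one algorithm for all well-behaved safety value functions and prove regret $\tilde O(\gamma\sqrt{mH^3SAT})$ with no assumption on the outcome distributions (Theorem 4.1). The theorem also allows biased estimators, so every uniformly estimable criterion is learnable (Corollary 4.2). We prove a lower bound that matches in $\gamma,m,H,S,A$ and $T$ up to logarithms (Theorem 5.1). Finally, we show that estimation at the parametric rate guarantees the regret exponent $3/4$ and no better (Theorem 5.2). These results concern the number of episodes; the algorithm does not run in polynomial time.

## 2 Background and Notation

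There are $S$ states, $A\ge2$ actions and $H$ steps per episode, and the initial state is fixed. Let $\mathcal X$ be the set of triples $x=(h,s,a)$, and put $D=|\mathcal X|=SAH$. Each triple has an unknown law $\nu_x$ on a standard Borel space $\mathcal Y$. At step $h$ the learner chooses $a_h$ and observes an *outcome* $y_h\sim\nu_{x_h}$, where $x_h=(h,s_h,a_h)$. The outcome specifies the next state, and may also contain a reward and any other measurements.

A trajectory is $z=(a_1,y_1,\dots,a_H,y_H)\in\mathcal Z$. Policies may be randomized and may depend on the whole prefix of the trajectory. We write $P^\pi$ for the law of the trajectory, $P^\pi(x)$ for the probability of visiting $x$, and $Pg=\int g\,dP$. The number $T$ is known, all functions are measurable, and $c,C$ denote positive absolute constants.

In bandits, the sub-sampling method of Baransi et al. [2014], on which BESA+ is built, was developed further by Chan [2020] and Baudry et al. [2020]. Chang [2026] treats general continuous risk functionals.

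In MDPs, the regret bounds we know of use additional structure. Bastani et al. [2022] treat quantile-weighted criteria of the return, Wang et al. [2023] treat conditional value at risk, and Alipour-Vaezi et al. [2026] treat smoothed quantiles. Closest to our aim, Chen et al. [2024] allow any risk measure that is Lipschitz in the distribution function of the return. Concave functions of the state-action frequencies are studied by Zahavy et al. [2021] and Marin Moreno et al. [2025], and parametric scores of a trajectory by Chatterji et al. [2021]. An arbitrary well-behaved criterion has none of these properties. Confidence sets in total variation do apply to it, but they cost a factor $\sqrt{|\mathcal Y|}$ and give nothing for continuous outcomes.

We borrow several techniques. Optimism with a total variance argument follows Azar et al. [2017]. Doubling blocks and the union bound over their profiles are due to Zhang et al. [2024]. Sparsification by sampling is Maurey's method [Pisier, 1981]. Imitation by multiplicative weights appears in Syed and Schapire [2007], and simulation from queues of stored outcomes in Mandel et al. [2016]. The greedy extension of a solution found on a sample goes back to Goldreich et al. [1998] and Mathieu and Schudy [2008]. Our main lower bound combines the tree of Domingues et al. [2021] with the inner product protocol of Aaronson and Wigderson [2009].

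## 3 Measure of regret

A safety value function $v$ assigns a real number to each law on $\mathcal Z$, and its regret is (1). Criteria of the total reward are a special case.

**Definition 3.1 (well-behaved safety value function).** An *$(m,\gamma)$-kernel* is a function $f:\mathcal Z^m\to\mathbb R$ that changes by at most $\gamma/m$ when one argument is changed. Write $f(P)=\int f\,dP^{\otimes m}$. We call $v$ *well-behaved of order $m$ with constant $\gamma$* if $v(P)=f(P)$ for such a kernel and all $P$.

This is the definition of Aboutalebi et al. [2019], with the sample size from which the unbiased estimator exists made explicit. For $n\ge m$, the U-statistic of $f$ is unbiased and has differences at most $\gamma/n$. Our upper bound covers a larger class.

**Definition 3.2 (controlled safety value function).** For a finite family $\mathcal F$ of $(m,\gamma)$-kernels, put $d(P,Q)=\max_{f\in\mathcal F}|f(P)-f(Q)|$. We say that $v$ is *controlled by $(\mathcal F,b)$* if
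$$|v(P)-v(Q)|\le d(P,Q)+b\quad\text{for all }P,Q.$$
The associated complexity is $\kappa=1+(m-1)H+\log|\mathcal F|$.

**Example 1:** Let $G:\mathcal Z\to[0,1]$ be any score. Its mean minus $\rho$ times its variance is well-behaved of order 2, with $\gamma=1+\rho$. The expectation of any bounded comparison between two independent records is also of order 2. □

**Example 2:** Suppose $v$ is $\gamma$-Lipschitz in the 1-Wasserstein distance between laws of $G$. This includes conditional value at risk and Lipschitz distortion risk measures. That distance is the integral of the gap between the distribution functions. Hence $v$ is controlled by the order-1 kernels $\gamma\mathbf 1\{G\le i/T\}$, $0\le i\le T$, with $b=\gamma/T$. □

## 4 Proposed Algorithm

By scaling, take $\gamma=1$. We may assume that each kernel is symmetric and that $\mathcal F=-\mathcal F$. Each episode has regret at most $1+b$, so the bound below is trivial unless $T\ge16\kappa HD$, which we assume. For a large absolute constant $C_0$, set
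$$L=\lceil C_0\log(2\kappa DT)\rceil,\qquad \varepsilon=2^{-k_*}\in\Big[\sqrt{\kappa HD/T},\,2\sqrt{\kappa HD/T}\Big),\qquad \lambda=\frac{3\kappa HL}{\varepsilon},$$
where $k_*$ is an integer. Let $N_{\max}=\lceil T/(32H)\rceil$. Fix any $y_0\in\mathcal Y$ and $z_0\in\mathcal Z$.

**Stored data.** Each triple has a *planning list* and a *reserve*. The reserve is initially empty. The list starts with $y_0$, which forms block 0, and continues with blocks $j=1,2,\dots$ of $2^j$ observations. Let $\hat\nu_x$ be the empirical law of the last complete block and $n(x)$ its size. These laws define the empirical model, whose trajectory laws are written $\hat P^\pi$. The exploration bonus is
$$\beta(z)=2\min\Big\{2,\sum_{h=1}^H\frac{\lambda}{n(x_h)}\Big\}.$$

**Greedy policies.** Given $u:\mathcal Z\to\mathbb R$, define on prefixes $\zeta$
$$W_{H+1}=u+\beta,\qquad W_h(\zeta)=\max_a\int W_{h+1}(\zeta,a,y)\,\hat\nu_{(h,s,a)}(dy),\tag{2}$$
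where $s$ is the current state of $\zeta$. The policy $\mathrm{Greedy}(u)$ takes the first maximizing action. The prefix may contain outcomes never seen before, so this policy can be used on new patients.

**Sections.** A *section* of $f$ is a function
$$z\mapsto m\,[f(z,z_2,\dots,z_m)-f(z_0,z_2,\dots,z_m)].$$
Its oscillation and its absolute value are at most 1. The gradient $\nabla f(\mu)$ is the mean section when $z_2,\dots,z_m$ are drawn independently from $\mu$.

> **Algorithm 1.** Repeat the following round until $T$ episodes have been played. The model and the bonus stay fixed during a round.
>
> 1. **Plan.** Maximize $v(\hat P^\pi)+\hat P^\pi\beta$ over the policies of the finite empirical model whose action probabilities are multiples of $1/(AHT)$. Call the resulting law $Q$.
> 2. **Rehearse.** For $i=1,2,\dots$:
>    - For $f\in\mathcal F$ and $i\le p\le N_{\max}$, let $g_{f,p,i}=\nabla f\big(Q+\frac1p\sum_{l<i}(\delta_{Z_l}-Q)\big)$.
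>    - Let $\bar g_i$ be the average of these functions with weights proportional to $\exp\big(-\varepsilon\sum_{l<i}[g_{f,p,l}(Z_l)-Qg_{f,p,l}]\big)$. It is an explicit mixture of sections.
>    - Draw $4HL\cdot4^{k_*}$ independent sections from this mixture. Let $u_i$ be their average and $\pi_i=\mathrm{Greedy}(u_i)$.
>    - Simulate a trajectory $Z_i$ of $\pi_i$, removing the oldest outcome from the reserve of each triple visited. If a required reserve is empty, or if $i=N_{\max}$, set $N=i$ and go to step 3.
> 3. **Play.** Let $\bar\pi$ be the policy that follows one of $\pi_1,\dots,\pi_N$, chosen uniformly at the start of the episode. Play $\bar\pi$ for $16HN$ episodes and append all outcomes to the planning lists. Then, for each $h$, play it for $16N$ more episodes, put the outcome of step $h$ in the reserve of its triple, and discard the rest of the episode.

To see why the rehearsal is needed, suppose that the first outcome is a continuous measurement and that $v(P)=-(P(a_2=1)-\frac12)^2$. The planned policy is optimal, but it is specified only at measurements that will never recur. The gradient at the optimum is zero, so a single greedy policy may give every new patient the same action. The rehearsal detects such an imbalance on fresh outcomes and corrects it.

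We can now state the main result.

**Theorem 4.1.** *Let $v$ be controlled by $(\mathcal F,b)$. On every MDP, Algorithm 1 satisfies*
$$R_T\le C\big(bT+\gamma L^4H\sqrt{\kappa SAT}\big).$$
*In particular, a well-behaved safety value function of order $m$ has $R_T=\tilde O(\gamma\sqrt{mH^3SAT})$, and the criteria of Example 2 have $R_T=\tilde O(\gamma H\sqrt{SAT})$.*

*Proof overview.* A coupling reduces the problem to unknown supports of polynomial size. The bonus then makes $Q$ optimistic. Mixtures of sections have metric entropy of order $\delta^{-2}$ at scale $\delta$, which is just small enough for a chaining argument to show that all the greedy policies perform as predicted. The weights in step 2 turn this guarantee for linear objectives into a bound on $d(P^{\bar\pi},Q)$. Finally, playing refills the reserves faster than rehearsing empties them, so there are few rounds. Appendix A gives the full proof.

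**Corollary 4.2.** *Suppose that for every $\delta>0$ there are $m$ and $f:\mathcal Z^m\to[0,1]$ with $\sup_P|f(P)-v(P)|\le\delta$. Then the minimax regret for $v$ is $o(T)$.*

*Proof.* Such an $f$ is an $(m,m)$-kernel and controls $v$ with $b=2\delta$. By Theorem 4.1, the minimax regret divided by $T$ has upper limit at most $2C\delta$. Let $\delta\to0$. □

## 5 Lower bounds

Both constructions below have countably many outcomes. Assign rewards in $[0,1/H]$ to the possible values of $(h,a_h,y_h)$, linearly independent over the rationals. The total reward then determines the trajectory. Both lower bounds therefore hold even for criteria of a scalar return in $[0,1]$, the domain used by Aboutalebi et al. [2019].

Both also use the following kernel. Suppose that a trajectory carries a *first label* and a *second label*, and let $\phi:\mathcal Z^2\to[-1,1]$. Define
$$f^{(p)}(z_1,\dots,z_{2p})=\frac1p\sum_{i=1}^p\phi(z_{[i]},z'_{[i]}).$$
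Here $z_{[i]}$ is the earliest of $z_1,\dots,z_p$ with first label $i$, and $z'_{[i]}$ is the earliest of $z_{p+1},\dots,z_{2p}$ with second label $i$. A term is zero if either is missing. Changing one argument affects at most two terms, so the differences of $f^{(p)}$ are at most $4/p$.

If each label is uniform on $\{1,\dots,p\}$ under $P$, then for independent $Z,Z'\sim P$,
$$f^{(p)}(P)=\frac{c_p}{p}\sum_{i=1}^p\mathbb E\big[\phi(Z,Z')\mid Z\text{ has first label }i,\ Z'\text{ has second label }i\big],\tag{3}$$
where $c_p=(1-(1-1/p)^p)^2\ge1/3$.

### 5.1 Well-behaved safety value functions

**Theorem 5.1.** *Let $m,S,A\ge2$, $H\ge C\log(mS)$ and $T\ge mH^3SA$. There is a well-behaved safety value function of order $m$ with constant $\gamma$ such that every algorithm has, on some MDP,*
$$R_T\ge c\gamma\sqrt{mH^3SAT/\log H}.$$

A trajectory contains only about $H$ binary decisions. The idea is that two independent trajectories can nevertheless be checked against a common hypothesis of about $H^2$ bits, which the learner must then find.

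*Proof.* **Algebra.** Let $p=\lfloor m/2\rfloor$. Choose $k$ as large as possible subject to $2k\log_2q\le H/4$, where $q$ is the power of two in $[4k,8k)$. Let $\Theta$ be the set of $k$-tuples of polynomials of degree less than $k$ over $\mathbb F_q$. Then
$$B=\log|\Theta|=k^2\log q\asymp H^2/\log H.$$
For $\theta,y\in\Theta$ put $\theta\cdot y=\sum_j\theta_jy_j$, a polynomial of degree at most $2k-2$. Fix a nontrivial additive character $\mathbb F_q\to\{\pm1\}$, and let $\chi(w)$ be its value at the coefficient of degree $k-1$ of $w$. That coefficient of $\theta\cdot y$ is a nondegenerate bilinear form. Hence the functions $y\mapsto\chi(\theta\cdot y)$ are orthonormal under the uniform law.

**The MDPs.** An episode has three parts.

1. The first outcome is a uniform pair $(i,\rho)\in\{1,\dots,p\}\times\mathbb F_q$, and $i$ is the first label. The next $k\log_2q$ actions, read as bits, spell a vector $\alpha\in\mathbb F_q^k$. The state does not change.
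2. The learner descends a binary tree with at least $S/4$ leaves and at most $S-1$ nodes. During the next $\lfloor H/4\rfloor$ steps, action 1 waits at the leaf. Any other action *pulls an arm* and leads to an absorbing state. At the last of these steps, action 1 pulls an arm as well. Each pulling triple is a separate arm, so there are $K\asymp SAH$ arms, with $K\ge128$, and each episode pulls exactly one. The outcome of a pull is $(i',y,\sigma)\in\{1,\dots,p\}\times\Theta\times\{\pm1\}$, and $i'$ is the second label.
3. The final $(2k-1)\log_2q$ actions spell a polynomial $w$ of degree at most $2k-2$.

All other outcomes are deterministic. In the null MDP, every arm is uniform. In the alternative indexed by an arm $x$ and $(\theta^1,\dots,\theta^p)\in\Theta^p$, arm $x$ instead has density $1+\eta\sigma\chi(\theta^{i'}\cdot y)$ with respect to the uniform law. We choose $\eta\in(0,1]$ below.

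**The criterion.** Read $(\rho,\alpha)$ from $z$ and $(y,\sigma,w)$ from $z'$, and put
$$\phi(z,z')=\mathbf 1\Big\{w(\rho)=\sum_j\alpha_jy_j(\rho)\Big\}\cdot\frac{1+\mathbf 1\{\chi(w)=\sigma\}}2.$$
Trajectories not of the above form carry no labels. Since $p\ge m/3$, the function $v=(\gamma/12)f^{(p)}$ is well-behaved of order $m$ with constant $\gamma$.

Fix a policy, a label $i$ and $y\in\Theta$. Let $t_\pm$ be the largest probability, over $w$ with $\chi(w)=\pm1$, that the equation in $\phi$ holds. The probability is over $(\rho,\alpha)$, given first label $i$. Two distinct polynomials agree at no more than $2k-2$ values of $\rho$, so $t_++t_-\le3/2$.

Since $Z$ and $Z'$ are independent, the mean of $\phi$ given $Z'$ is at most $F_\sigma=\max\{t_\sigma,t_{-\sigma}/2\}$. In every case $F_++F_-\le3/2$ and $|F_+-F_-|\le1$. By (3), every policy in an alternative satisfies
$$f^{(p)}(P^\pi)\le c_p\Big(\frac34+\frac\eta2P^\pi(x)\Big).$$
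The policy that writes $\alpha_j=\theta^i_j(\rho)$, pulls $x$ and writes $w=\theta^{i'}\cdot y$ attains $c_p(3/4+\eta/4)$. If $N_x$ is the number of pulls of $x$, it follows that
$$R_T\ge\frac{\gamma c_p\eta}{12}\Big(\frac T4-\frac{\mathbb EN_x}2\Big).\tag{4}$$

**The arm cannot be found.** Choose $x$ with $\mathbb EN_x\le T/K$ under the null. Put $n=\lceil16T/K\rceil$ and $\eta^2=pB/(2n)$. The assumption on $T$ gives $\eta\le1$. Under the null, $\Pr(N_x\ge n)\le1/16$.

Draw $\theta^1,\dots,\theta^p$ independently and uniformly. Compare the resulting law of $n$ observations of arm $x$ with their null law. Let $M\sim\mathrm{Bin}(p,e^{-B})$ count the agreements between two independent draws of $(\theta^i)_i$. By orthonormality, the chi-square divergence equals
$$\mathbb E(1+\eta^2M/p)^n-1\le\mathbb Ee^{BM/2}-1\le(1+e^{-B/2})^p-1\le\frac1{64},$$
where the last step uses $H\ge C\log(mS)$. The total variation distance is thus at most $1/16$.

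The event $\{N_x\ge n\}$ depends on arm $x$ only through these observations, so under the mixture it has probability at most $1/8$. Hence $\mathbb EN_x\le16T/K+T/8\le T/4$ for some alternative. Now (4) gives $R_T\ge c\gamma\eta T\ge c\gamma\sqrt{pBKT}$. □

For $m=1$, Theorem 4.1 gives $\tilde O(\gamma H\sqrt{SAT})$. Nonlinearity in the law therefore costs an additional factor $\sqrt H$, up to logarithms, already for quadratic criteria.

### 5.2 Safety value functions estimable at the parametric rate

Call $v$ *root-$n$ estimable with constant $\gamma$* if for every $n$ there is an $(n,\gamma)$-kernel $f_n$ with $\sup_P|f_n(P)-v(P)|\le\gamma/\sqrt n$. In a $K$-armed bandit, McDiarmid's inequality and the usual upper confidence bound rule give regret $\tilde O(\gamma\sqrt{KT})$ against the best arm.

**Theorem 5.2.** *Every root-$n$ estimable $v$ admits regret $\tilde O(\gamma(H^3SA)^{1/4}T^{3/4})$. Conversely, there is one such $v$, with an absolute constant $\gamma$, for which the minimax regret with $S=1$ and $A=H=2$ is at least $cT^{3/4}$ for every $T$.*

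*Proof.* The upper bound is trivial for $T<H^3SA$. Otherwise, apply Theorem 4.1 with $\mathcal F=\{\pm f_m\}$, $b=2\gamma/\sqrt m$ and $m=\lceil\sqrt{T/(H^3SA)}\rceil$.

For the lower bound, the first outcome consists of a *tag* $p\in\{1,2,4,\dots\}$ and a first label. The second action is $a\in\{\pm1\}$. The second outcome consists of a second label and a sign $\sigma$. Use $\phi(z,z')=a(z)\sigma(z')$. Let $\tau_p(P)$ be the probability of tag $p$, let $[\,\cdot\,]_p$ denote clipping to $[-p^{-1/2},p^{-1/2}]$, and set
$$v(P)=\sum_p(2\tau_p(P)-1)_+\,\big[f^{(p)}(P)\big]_p.$$

To estimate $v$ from $n$ trajectories, replace $\tau_p$ by its frequency. Replace $f^{(p)}(P)$ by its U-statistic if $2p\le n$, and by zero otherwise. The frequencies and U-statistics have differences $O(1/n)$ and standard deviations $O(n^{-1/2})$. Each omitted clipped value is at most $\sqrt{2/n}$ in absolute value. The factors $(2\tau_p-1)_+$ sum to at most one, and $\sum_pp^{-1/2}<\infty$. The estimator therefore has differences $O(1/n)$ and bias $O(n^{-1/2})$.

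Given $T$, fix the tag at $p\in[8\sqrt T,16\sqrt T)$ and make the two labels independent and uniform on $\{1,\dots,p\}$. Draw $\theta$ uniformly from $\{\pm1\}^p$. Given second label $i$, let $\sigma$ have mean $\theta_i/\sqrt p$, whatever the action. By (3), there is no clipping and
$$v(P^\pi)=\frac{c_p}{p^{3/2}}\sum_{i=1}^p\theta_i\,\mathbb E^\pi[a\mid\text{first label }i].$$
The optimum is $c_p/\sqrt p$. Flipping $\theta_i$ changes the law of $T$ episodes by at most $3T/p^2\le3/64$ in Kullback–Leibler divergence, and hence by at most $1/4$ in total variation. For each policy played, every term of the sum therefore has expectation at most $1/4$. The average regret is at least $3c_pT/(4\sqrt p)\ge cT^{3/4}$. □

## 6 Conclusion and future work

Modular safety extends from bandits to MDPs: a criterion that can be estimated uniformly can also be optimized, whatever the outcome space. For well-behaved criteria we determined the minimax regret up to logarithms. The number of observations needed for unbiased estimation enters the leading term, and this is why estimation at rate $n^{-1/2}$ no longer ensures regret of order $\sqrt T$.

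The logarithmic factors remain open. So does the question of which criteria permit an efficient implementation. Some restriction is needed, since mean-variance planning problems are NP-hard even in a known MDP [Mannor and Tsitsiklis, 2011].

## A Proof of Theorem 4.1

We keep the normalizations of Section 4. In particular, $1/T\le\varepsilon\le1/2$ and $T\ge32H$.

**Notation:** "With high probability" means with probability at least $1-1/T$. The union bounds below give this when $C_0$ is large enough.

### A.1 Reduction to finite supports

Put $n_0=\lceil\kappa T^2\rceil$ and $M=HT(T+mn_0)^2$. Form a random MDP by replacing each $\nu_x$ with the uniform law on a list of $M$ independent draws from it. Mark its quantities with a prime.

In each MDP, run the algorithm until it selects the policy for episode $t$, and then draw $mn_0$ independent trajectories from that policy. The two experiments can be coupled to agree until some list index is drawn twice. This has probability at most $H(T+mn_0)^2/M=1/T$.

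Average each kernel over $n_0$ disjoint groups of the additional trajectories. Kernels have oscillation at most 1, so by Hoeffding's lemma the expected maximal error of these averages is at most $1/T$ in each MDP. Writing $P_t,P_t'$ for the two trajectory laws in episode $t$, we get $\mathbb E\,d(P_t,P'_t)\le3/T$. The same argument applies to any fixed comparison policy.

The regret in the original MDP therefore exceeds the worst regret in the primed MDPs by at most $2bT+6$. From now on, assume that each $\nu_x$ has at most $M$ support points. The algorithm does not know them.

Let $\mathcal Z_0$ be the set of trajectories with $y_h\in\operatorname{supp}\nu_{x_h}\cup\{y_0\}$ for all $h$. Let $\mathcal G$ be the set of sections with $f\in\mathcal F$ and $z_2,\dots,z_m\in\mathcal Z_0$. Then
$$\log|\mathcal Z_0|\le HL,\qquad\log|\mathcal G|\le\kappa L.$$
All prefixes below are prefixes of elements of $\mathcal Z_0$.

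Replacing the $m$ arguments of a kernel one at a time shows that, for laws $P,Q$ on $\mathcal Z_0$,
$$d(P,Q)\le\max_{g\in\mathcal G}(P-Q)g.\tag{5}$$
If $\mu$ and $\mu'=\mu+(\delta_z-Q)/p$ are probability laws, the second derivative of $f$ along the segment joining them is at most $m(m-1)p^{-2}\cdot2/m$ in absolute value. Hence
$$|f(\mu')-f(\mu)-(\mu'-\mu)\nabla f(\mu)|\le m/p^2.\tag{6}$$

We use three conventions.

- The planning observations of each $x$ are read from an i.i.d. array drawn in advance. The arrays are independent.
- Nothing that follows a reserved outcome in its episode is retained. We may therefore regard that outcome as drawn when it is removed from the reserve. For the analysis, complete an interrupted $Z_N$ with fresh draws. Then every $Z_i$ has conditional law $P^{\pi_i}$ given the past.
- We let the last round finish, which can only increase the regret. The total number of episodes is then at most $3T$.

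### A.2 Optimism of the target

Let $v^*=\sup_\pi v(P^\pi)$.

**Lemma A.1.** *With high probability, every round satisfies $v(Q)+Q\beta\ge v^*-b-7\varepsilon$.*

*Proof.* Fix a policy $\pi^\circ$, given by its action probabilities at each prefix, with value at least $v^*-1/T$. Take $g\in\mathcal G$ and shift it into $[0,1]$. Let $V(\zeta)$ be the expectation of $g$ when $\zeta$ is continued by $\pi^\circ$ in the true MDP. Here a prefix may also end with an action.

Put $\psi(t)=-\varepsilon^{-1}\log(1-\varepsilon t)$. This function is convex, and $t\le\psi(t)\le t+\varepsilon\le2$ on $[0,1]$. Since $e^{-\varepsilon\psi}$ is affine,
$$\nu_x\,e^{-\varepsilon\psi(V(\zeta,a,\cdot))}=e^{-\varepsilon\psi(V(\zeta,a))}.$$
Markov's inequality for the product over a block of size $n$ gives
$$\hat\nu_x\,\psi(V(\zeta,a,\cdot))\ge\psi(V(\zeta,a))-\lambda/n,\tag{7}$$
except with probability $e^{-3\kappa HL}$. With high probability, (7) holds for all $g$, prefixes and blocks $1\le j\le L$. It is trivial for block 0, because $\lambda\ge2$.

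Under $\hat P^{\pi^\circ}$, consider $\psi(V(\text{current prefix}))$ plus the sum of $\lambda/n(x_h)$ over the outcomes drawn so far. This is a submartingale, by (7) at outcomes and by Jensen's inequality at actions. Stop it just before an outcome that would take the sum above 2. If it is stopped, its value is at most $4=\beta(z)$. Otherwise its final value is at most $g(z)+\varepsilon+\beta(z)$. Thus
$$P^{\pi^\circ}g\le\hat P^{\pi^\circ}(g+\beta)+\varepsilon.$$

Rounding $\pi^\circ$ to the grid of step 1 gives a law $Q^\circ$ within $1/T$ of $\hat P^{\pi^\circ}$ in total variation. By (5), $d(P^{\pi^\circ},Q^\circ)\le Q^\circ\beta+\varepsilon+5/T$. Definition 3.2 and the maximality of $Q$ finish the proof. □

### A.3 Accuracy of the greedy policies

Let $j(x)\in\{0,\dots,L\}$ be the block in use for $x$, so that $n(x)=2^{j(x)}$.

**Lemma A.2.** *Outside an event of probability $2/T$, there are numbers $\Gamma(x,j)\ge0$ with $\sum_{x,j}\Gamma(x,j)\le CDL^2$ such that every rehearsal step satisfies*
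$$(Q-P^{\pi_i})\bar g_i+Q\beta\le CL\varepsilon+C\sum_xP^{\pi_i}(x)\,e(x),$$
*where*
$$e(x)=\min\Big\{1,\frac{\kappa HL^3+\Gamma(x,j(x))}{\varepsilon\,n(x)}\Big\}.$$

*Proof.* **Scales.** For $0\le k\le k_*$, let $u^k$ be the average of the first $4HL\cdot4^k$ sections drawn at this step. Thus $u^{k_*}=u_i$. By Hoeffding's inequality, with high probability
$$\max_{\mathcal Z_0}|u^k-\bar g_i|\le2^{-k}\tag{8}$$
at all steps and scales.

Let $W^k$ solve (2) for $u^k$. Put $W^{-1}=0$, $\Delta^k=W^k-W^{k-1}$ and $\varepsilon_k=5\cdot2^{-k}$. The recursion (2) does not increase uniform distances, so
$$|\Delta^k|\le\varepsilon_k,\qquad|W^k-W^{k_*}|\le\varepsilon_k.$$
Set $\vartheta_k=\varepsilon/(8\varepsilon_k^2)$ and $\Lambda_k=6\cdot4^k\kappa HL^2$.

**Concentration.** Call $(j(x))_x$ the *profile*. Profiles only increase, so those of one run lie on a maximal chain in $\{0,\dots,L\}^{\mathcal X}$. Each maximal chain has $DL+1$ elements, and there are at most $D^{DL}\le e^{DL^2}$ such chains.

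Fix a chain and a triple $x=(h,s,a)$, and condition on the planning arrays of the steps after $h$. Consider all functions $\varphi(y)=\Delta^k_{h+1}(\zeta,a,y)$ obtainable from a profile in the chain, a prefix, and a list of $4HL\cdot4^k$ elements of $\mathcal G$. Keep those bounded by $\varepsilon_k$ on the support of $\nu_x$. They do not depend on the arrays of step $h$, and their number is at most
$$(DL+1)\exp(HL+4\cdot4^k\kappa HL^2).$$

For $j\ge1$, let $\hat\nu_{x,j}$ be the empirical law of block $j$. Define $\Gamma(x,j)$ as the least nonnegative number such that, for all $k$ and all these functions,
$$|(\hat\nu_{x,j}-\nu_x)\varphi|\le\vartheta_k\operatorname{Var}_{\nu_x}\varphi+\frac{\Lambda_k+\Gamma(x,j)}{\vartheta_k2^j}.$$
Put $\Gamma(x,0)=0$. Lemma B.1(b) and a union bound give the conditional tail bound $\Pr(\Gamma(x,j)>t)\le e^{-t}$.

Within one step $h$, these variables are conditionally independent, because they use disjoint blocks. Integrating out steps $1,\dots,H$ in turn gives $\mathbb E\exp(\frac12\sum_{x,j}\Gamma(x,j))\le2^{DL}$. With high probability, the sum is therefore at most $CDL^2$ for all chains at once. Use a chain containing the realized profiles.

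We have $1/\vartheta_k=200\cdot4^{-k}/\varepsilon$, $k_*+1\le L$ and $\sum_k2\varepsilon_k\le20$. Consequently, at every prefix and action,
$$\sum_k|(\hat\nu_x-\nu_x)\Delta^k_{h+1}|\le\sum_k\vartheta_k\operatorname{Var}_{\nu_x}\Delta^k_{h+1}+Ce(x).\tag{9}$$
This includes block 0, for which $e(x)=1$.

**Total variance.** In the rest of this proof the data are fixed, and expectations are over a true trajectory of $\pi_i$. Define
$$\mathcal E=\mathbb E\sum_{h,k}|(\hat\nu_{x_h}-\nu_{x_h})\Delta^k_{h+1}|,\qquad \alpha_h^k=W_h^k-\hat\nu_{x_h}W^k_{h+1}\ge0.$$
Telescoping gives
$$W_1^k-\mathbb EW^k_{H+1}=\mathbb E\sum_h\alpha_h^k+\mathbb E\sum_h(\hat\nu_{x_h}-\nu_{x_h})W^k_{h+1},$$
and the last term has absolute value at most $\mathcal E$. Since $\pi_i$ is greedy, $\alpha^{k_*}_h=0$. Hence
$$|W_1^{k_*}-\mathbb EW_{H+1}^{k_*}|\le\mathcal E,\qquad\mathbb E\sum_h\alpha^k_h\le2\varepsilon_k+2\mathcal E.\tag{10}$$

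With $\alpha^{-1}_h=0$, we also have
$$\Delta^k_h-\nu_{x_h}\Delta^k_{h+1}=\alpha_h^k-\alpha_h^{k-1}+(\hat\nu_{x_h}-\nu_{x_h})\Delta^k_{h+1}.$$
The expected sum over $h$ of the absolute value of this quantity is at most $6\varepsilon_k+5\mathcal E$. Telescoping the squares now yields
$$\mathbb E\sum_h\operatorname{Var}_{\nu_{x_h}}\Delta^k_{h+1}\le\varepsilon_k^2+\mathbb E\sum_h\big[(\Delta_h^k)^2-(\nu_{x_h}\Delta^k_{h+1})^2\big]\le13\varepsilon_k^2+10\varepsilon_k\mathcal E.$$

Insert this in (9). Since $\sum_k\varepsilon/\varepsilon_k\le2/5$,
$$\mathcal E\le2L\varepsilon+\tfrac12\mathcal E+C\sum_xP^{\pi_i}(x)e(x).\tag{11}$$

Finally, $W_1^{k_*}\ge Q(u_i+\beta)$, because $Q$ is the law of a policy in the empirical model. Together with (8) and (10), this gives
$$(Q-P^{\pi_i})\bar g_i+Q\beta\le2\varepsilon+\mathcal E+P^{\pi_i}\beta.$$
The lemma follows from (11) and $\beta(z)\le C\sum_he(x_h)$. □

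### A.4 Accuracy of the rehearsal

For a given round, write $\bar P=P^{\bar\pi}=\frac1N\sum_iP^{\pi_i}$ and $w(x)=N\bar P(x)$.

**Lemma A.3.** *Outside the exceptional event of Lemma A.2 and a further event of probability $1/T$, every round satisfies*
$$N\big(d(\bar P,Q)+Q\beta\big)\le C\Big(L\varepsilon N+\frac{\kappa L}\varepsilon+\sum_xw(x)e(x)\Big).$$

*Proof.* Let $\mu$ be the empirical law of $Z_1,\dots,Z_N$. Telescoping (6) with $p=N$ gives, for every $f\in\mathcal F$,
$$\sum_{i\le N}[g_{f,N,i}(Z_i)-Qg_{f,N,i}]\le N[f(\mu)-f(Q)]+m.$$
Choose $f$ with $f(\mu)-f(Q)=-d(\mu,Q)$. Lemma B.2, applied to the expert $(f,N)$, then shows that
$$Nd(\mu,Q)\le\sum_{i\le N}[Q\bar g_i-\bar g_i(Z_i)]+m+\frac{\kappa L}\varepsilon+\frac{\varepsilon N}2.$$

By Lemma B.1(a) and a union bound over rounds and $g\in\mathcal G$, with high probability all the sums
$$\sum_{i\le N}[P^{\pi_i}\bar g_i-\bar g_i(Z_i)]\qquad\text{and}\qquad\sum_{i\le N}[P^{\pi_i}g-g(Z_i)]$$
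are at most $\varepsilon N+2\kappa L/\varepsilon$. By (5), the same bound holds for $Nd(\bar P,\mu)$. The triangle inequality, Lemma A.2 and $m\le\kappa$ complete the proof. □

### A.5 Number of rounds

Index the rounds by $r$, and put $U_r(x)=\sum_{r'\le r}w_{r'}(x)$. Call $x$ *young* in round $r$ if $U_{r-1}(x)<L$, and *mature* otherwise.

**Lemma A.4.** *With high probability there are at most $6DL$ rounds, and for all $x$ and $j$,*
$$\sum_{r:\ x\text{ young}}w_r(x)\le76L,\qquad\sum_{r:\ x\text{ mature},\ j_r(x)=j}Hw_r(x)\le76\cdot2^j.$$

*Proof.* Fix $x$ and drop it from the notation. Up to the end of round $r$, let $q_r$ count its visits in rehearsals, $t_r$ the deposits in its reserve, and $o_r$ its planning observations. The sums of the corresponding conditional probabilities are $U_r$, $16U_r$ and $16HU_r$. By Lemma B.1(c), with high probability, for all $x$ and $r$,
$$U_r/2-L\le q_r\le2U_r+L,\qquad8U_r-L\le t_r\le32U_r+L,\qquad o_r\ge8HU_r-L.$$

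All trajectories of a rehearsal except the last use only reserved outcomes. Thus $q_r\le q_{r-1}+t_{r-1}+1$, and
$$U_r\le68U_{r-1}+8L.$$
Applied to the last round in which $x$ is young, this bounds the first sum.

If $x$ is mature, then $n_r\ge o_{r-1}/4\ge HU_{r-1}$, so $HU_r\le76n_r$. Applied to the last mature round that uses block $j$, this bounds the second sum.

Suppose rehearsal $r$ stops because the reserve of $x$ is empty. Then $q_r\ge t_{r-1}$, so $U_r\ge4U_{r-1}-L$. If $x$ is mature, $U_r$ is at least twice $U_{r-1}$, which can happen at most $L$ times. Every such stop also increases $q_r$, so at most $3L+1$ of them occur while $x$ is young. A round that reaches $N_{\max}$ is the last one. The number of rounds is therefore at most $D(4L+1)+1\le6DL$. □

### A.6 Final regret bound

The exceptional events have total probability at most $5/T$ and contribute at most $5(1+b)$ to $R_T$. Outside them, Lemmas A.1 and A.3 and the inequality $v(Q)\le v(\bar P)+d(\bar P,Q)+b$ give
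$$N_r\big(v^*-v(\bar P_r)\big)\le2bN_r+C\Big(L\varepsilon N_r+\frac{\kappa L}\varepsilon+\sum_xw_r(x)e_r(x)\Big).$$

By Lemma A.4 and the bound on $\sum_{x,j}\Gamma(x,j)$,
$$\sum_{r,x}Hw_r(x)e_r(x)\le76DHL+\frac{76}\varepsilon\sum_{x,j}\big(\kappa HL^3+\Gamma(x,j)\big)\le\frac{C\kappa HDL^4}\varepsilon.$$

Round $r$ has $32HN_r$ episodes. There are at most $3T$ episodes and $6DL$ rounds in total. Summing over rounds and adding the cost of Section A.1, we obtain
$$R_T\le C\Big(bT+L\varepsilon T+\frac{\kappa HDL^4}\varepsilon\Big)\le C\big(bT+L^4H\sqrt{\kappa SAT}\big).$$
Restoring $\gamma$ proves Theorem 4.1. □

## B Tools

**Lemma B.1 (standard concentration bounds).** *Let $t>0$.*

*(a) Let $\xi_i$ be martingale differences, each conditionally confined to an interval of length 1. Except with probability $e^{-t}$, we have $\sum_{i\le N}\xi_i\le\varepsilon N+t/\varepsilon$ for all $N$.*

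*(b) Let $\hat\nu$ be the empirical law of $n$ independent draws from $\nu$, and let $\vartheta>0$ satisfy $2\vartheta\|\varphi\|_\infty\le1$. Except with probability $2e^{-t}$, we have $|(\hat\nu-\nu)\varphi|\le\vartheta\operatorname{Var}_\nu\varphi+t/(\vartheta n)$.*

*(c) Let $I_i$ be adapted indicators with conditional means $p_i$. Except with probability $2e^{-t}$, for all $N$,*
$$\tfrac12\sum_{i\le N}p_i-t\le\sum_{i\le N}I_i\le2\sum_{i\le N}p_i+t.$$

*Proof.* Apply the maximal inequality for nonnegative supermartingales. For (a), Hoeffding's lemma bounds the conditional mean of $e^{\varepsilon\xi_i}$ by $e^{\varepsilon^2/8}$. For (b), use $e^y\le1+y+y^2$ on $[-1,1]$. For (c), both $e^{I_i-2p_i}$ and $e^{p_i/2-I_i}$ have conditional mean at most 1. □

**Lemma B.2 (Hedge [Freund and Schapire, 1997], with departing experts).** *Suppose $n$ experts have losses $\ell_{e,i}\in[-1,1]$, and experts may leave permanently between steps. Let $\bar\ell_i$ be the average loss of those present, with weights proportional to $\exp(-\varepsilon\sum_{l<i}\ell_{e,l})$. Every expert $e$ present at step $N$ satisfies*
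$$\sum_{i\le N}\bar\ell_i\le\sum_{i\le N}\ell_{e,i}+\frac{\log n}\varepsilon+\frac{\varepsilon N}2.$$

*Proof.* The total weight starts at $n$. By Hoeffding's lemma, step $i$ multiplies it by at most $\exp(-\varepsilon\bar\ell_i+\varepsilon^2/2)$, and departures only reduce it. After step $N$ it is at least the weight of $e$. Take logarithms. □
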